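# The sample size needed for variable selection with current status data and Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** With current status data, large regression coefficients make small ones harder to find. We quantify this effect in the continuous generalized linear model with independent standard normal covariates. Suppose that at most $k$ of the $p$ coefficients are nonzero, with $2\le k\le p/2$, that each has size at least $b$, and that their Euclidean norm lies in $[R/2,R]$, with $R\ge 2b\sqrt k$. For every increasing link, error law and inspection law, exact selection over this class requires a sample size of order at least
$$(R/b)\sqrt k\,\{\log(p/k)+\sqrt{\log p}\}.$$
The second term persists without noise, and we derive it from a hypercontractive comparison of two decoding problems. If the inspection law is known and overlaps the response, a one-pass procedure attains the bound up to an additive noise term. That term is also necessary for the identity link with regular errors. In that case, when $k\asymp p$ and the coefficients are of constant size, the critical sample size has order $p\sqrt{\log p}$. In a sparse, low-noise regime with $R/(b\sqrt k)\to\infty$, we also find the sharp constant.

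**Key words:** Current status data; Hypercontractivity; Minimax lower bound; Minimum signal strength; Variable selection.

## 1 Introduction

A current status observation records only whether an event has occurred by a random inspection time. Tian, Wang and Song (2014) studied SCAD-penalized likelihood for such data in the model $Y=g(\beta^\top X)+\varepsilon$ with a growing number $p$ of covariates. Their oracle theorem assumes that $p^3/n\to0$ and that the nonzero coefficients are much larger than $\sqrt{p/n}$. We ask how far these requirements can be relaxed, by any method, if the true model is still to be selected.

The answer differs from the one for uncensored data. An observation is informative about a small coefficient only if the inspection time falls close to the event time. Large coefficients spread out the event times and make this rare. Tian et al. exclude the effect by assuming that the Fisher information is bounded below. It is present, however, in their simulation design, where the covariates are standard normal and $\|\beta\|$ grows like $\sqrt p$. We work with that covariate distribution.

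The closest earlier results concern one-bit compressed sensing and binary regression, which correspond to the identity link and a constant inspection time. Let $k$ be the sparsity, $b$ the smallest signal, $R$ the order of $\|\beta\|$, and $\sigma\lesssim R$ the noise level.

Thresholding marginal correlations selects the model with $n\asymp(R/b)^2\log p$ observations; see Gupta et al. (2010). For equal coefficients, Mazumdar and Sangwan (2025) gave this upper bound and a lower bound with $\log(p/k)$ in place of $\log p$. Alternatively, one can estimate the direction of $\beta$ to Euclidean accuracy of order $b/R$. By Jacques et al. (2013) and Matsumoto and Mazumdar (2025), this takes $k(R/b+R\sigma/b^2)$ observations up to logarithms. Hsu and Mazumdar (2024) gave lower bounds for the estimation problem. Bansal et al. (2022) treated the different requirement that a single design work for all $\beta$ at once.

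Scarlett and Cevher (2017) developed general information-theoretic bounds for selection. Their Corollary 4 is a lower bound of order $p\sqrt{\log p}$ for $k\asymp p$ and known coefficients of size $\sqrt{(\log p)/p}$. It is caused by the noise, and corresponds to the term $N_3$ below.

To our knowledge, the minimax sample size as a function of $(p,k,b,R)$ has not been determined, even for noiseless one-bit Gaussian measurements. For the identity link, under the conditions of Section 3, we show that it has order $N_1+N_2+N_3$, where
$$N_1=\frac Rb\sqrt k\,\log\frac pk,\qquad N_2=\frac Rb\sqrt{k\log p},\qquad N_3=\frac{R\sigma\log p}{b^2}.\tag{1.1}$$
The necessity of $N_1$ and $N_3$ follows from standard entropy arguments. The main new lower bound is $N_2$, which holds for every link, error law and inspection law. The matching upper bound improves the Euclidean approach by factors $\sqrt k$ and $k$ in its two terms, up to logarithms. We also obtain a sharp threshold in a regime where $N_1$ dominates.

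Section 2 sets up the problem and Section 3 states the theorems. Section 4 describes the procedure and applies the results to the examples of Tian et al. Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Model and selection problem

### 2.1 The current status model

Let
$$Y=g(\beta^\top X)+\varepsilon,\qquad X\sim N(0,I_p),$$
where $g:\mathbb R\to\mathbb R$ is known, continuous and strictly increasing. The covariate $X$, the error $\varepsilon$ and the inspection time $Z$ are independent. We observe $n$ independent copies of $(\delta,X,Z)$, where $\delta=I(Y\le Z)$. Neither $Z$ nor $\varepsilon$ needs a density.

Extend $g^{-1}$ by $-\infty$ below the range of $g$ and by $+\infty$ above it, and put
$$T=g^{-1}(Z-\varepsilon),\qquad V=g^{-1}(Z).$$
Then $\delta=I(\beta^\top X\le T)$. The threshold $T$ is unobserved, and $V$ is an observed proxy for it.

### 2.2 Parameter class

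Let $S(\beta)=\{j:\beta_j\ne0\}$. Throughout, $2\le k\le p/2$, $b>0$, $R\ge2b\sqrt k$ and $L=\log(p/k)$. Define
$$\mathcal B=\Big\{\beta:\ |S(\beta)|\le k,\ \min_{j\in S(\beta)}|\beta_j|\ge b,\ R/2\le\|\beta\|\le R\Big\}.$$
The best guaranteed probability of selecting the true model is
$$\pi_n=\sup_{\hat S}\ \inf_{\beta\in\mathcal B}\ \Pr\nolimits_\beta\{\hat S=S(\beta)\}.$$
The selector $\hat S$ may use every feature of the model except $\beta$. In asymptotic statements, all of these features may vary along the sequence.

## 3 Limits of variable selection

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. Let $H(x)=-x\log x-(1-x)\log(1-x)$ and
$$\kappa=\int_{-\infty}^\infty H(\Phi(x))\,dx\approx1.806.$$
The following conditions are used only where stated.

**(C1)** For some $A\ge1$, $\Pr(|V|\le AR,\ |T|\le AR)\ge1/A$.

**(C2)** For some $\sigma\ge0$, $E\min(|T-V|,R)\le\sigma$, where $|T-V|=0$ if $T=V$.

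**(C3)** The link is the identity, and $\varepsilon$ has distribution function $F$ and continuous density $f$ with $\mathcal J=\int f^2/\{F(1-F)\}<\infty$.

Condition (C1) says that a fixed fraction of the inspections fall in the bulk of the response distribution. Condition (C2) defines the noise level in (1.1); for the identity link one may take $\sigma=E|\varepsilon|$. Normal and logistic errors have $\mathcal J<\infty$.

**Theorem 3.1 (Lower bound).** There is an absolute constant $C$ such that the following hold.

(1) For every link, error law and inspection law as in Section 2.1,
$$\pi_n\le\frac{Cn}{N_1+N_2}+\frac C{\log p}.$$
This remains true if the errors $\varepsilon_i$ are disclosed to the selector.

(2) Under (C3),
$$\pi_n\le\frac{Cn\mathcal Jb^2}{R\log p}+\frac C{\log p}.$$

**Theorem 3.2 (Upper bound).** Under (C1) and (C2), the selector of Section 4.1 satisfies
$$\sup_{\beta\in\mathcal B}\Pr\nolimits_\beta\{\hat S\ne S(\beta)\}\le\frac{C(N_1+N_2+N_3)}n,$$
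where $C$ depends only on $A$. The selector uses $k,b,R,A,\sigma,g$ and the law of $Z$, but not the law of $\varepsilon$.

**Remark 3.1** Suppose that (C1)–(C3) hold with $A$ and $\sigma\mathcal J$ bounded, and that $p\to\infty$. Put $N=N_1+N_2+N_3$. Then $\pi_n\to1$ if $n/N\to\infty$, and $\pi_n\to0$ if $n/N\to0$. Equivalently, within the range $b\le R/(2\sqrt k)$, the critical signal size is
$$b\asymp\sqrt{\frac{R\sigma\log p}{n}}+\frac{R\sqrt k\,\{\log(p/k)+\sqrt{\log p}\}}{n}.$$
A Fisher information calculation yields only the first summand. For noiseless one-bit measurements ($g$ the identity, $Z=\varepsilon=0$), Theorems 3.1(1) and 3.2 give the critical order $N_1+N_2$.

For the last result, define
$$\omega=\min_{R/2\le r\le R}E\{\phi(V/r)/r\},\qquad n^*=\frac{\sqrt k\,\log(p/k)}{\kappa\,\omega\,b}.$$
Thus $\omega$ is the least favourable mean density of $\beta^\top X$ at $V$. Under (C1), $\omega\asymp1/R$ and $n^*\asymp N_1$.

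**Theorem 3.3 (Sharp threshold).** Assume (C1) with fixed $A$, and (C2). Suppose that $k\to\infty$, $R/(b\sqrt k)\to\infty$ and $N_2+N_3=o(N_1)$. Then, for every fixed $\Delta\in(0,1)$,

(1) $\pi_n\to0$ if $n\le(1-\Delta)n^*$;

(2) $\pi_n\to1$ if $n\ge(1+\Delta)n^*$.

**Remark 3.2** The threshold $n^*$ does not involve the error law. If $V/R\to0$ in probability, then $n^*\sim(\sqrt{2\pi}/\kappa)N_1\approx1.39N_1$. Our proof of part (2) uses an exhaustive search over supports.

## 4 Algorithm and examples

### 4.1 Computational algorithm

Retain only the observations with $|V_i|\le AR$, and let $E'$ denote expectation given $|V|\le AR$. Put
$$u=\frac\beta{\|\beta\|},\quad w=\frac1{\|\beta\|},\quad\eta=\frac bR,\quad\nu=\frac\sigma R,\quad a_0=\frac{\phi(2A)}A,$$
and $\Psi(x)=E'\{\operatorname{sgn}(V)\Phi(xV)\}$. Since $\delta=I(u^\top X\le wT)$, condition (C1) gives
$$\gamma:=-E'(X\delta)=au,\qquad a=E'\phi(wT)\ge a_0.$$
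Hence $\gamma$ has support $S(\beta)$, and its nonzero entries have size at least $a_0\eta$.

A *pilot* is a pair $(\tilde u,\tilde w)$ with $\|\tilde u\|=1$ and $\tilde w\in[1/R,2/R]$. It has *accuracy* $d$ if
$$\|\tilde u-u\|+|\Psi(\tilde w)-\Psi(w)|\le d.$$
Every pilot has accuracy 3. Given a pilot and $m$ fresh retained observations, let $\tilde\delta_i=I(\tilde u^\top X_i\le\tilde wV_i)$ and
$$\hat\gamma=\{E'\phi(\tilde wV)\}\tilde u+\frac1m\sum_iX_i(\tilde\delta_i-\delta_i),\qquad
\hat\gamma_0=\Psi(\tilde w)+\frac1m\sum_i\operatorname{sgn}(V_i)(\delta_i-\tilde\delta_i).\tag{4.1}$$
These are exactly unbiased for $\gamma$ and $\gamma_0=E'\{\operatorname{sgn}(V)\Phi(wT)\}$. Only misclassified observations enter the sums, so a better pilot gives a smaller variance.

The *update at level $d$* sets to zero the coordinates of $\hat\gamma$ whose size is at most
$$\tau=\frac{a_0}2\max\Big\{\eta,\frac d{16\sqrt k}\Big\}.$$
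The new $\tilde u$ is the result scaled to unit length, or any unit vector if the result is zero. The new $\tilde w$ minimizes $|\Psi(\cdot)-\hat\gamma_0|$ on $[1/R,2/R]$. Define
$$\ell(d)=\min\Big(k,\frac{d^2}{\eta^2}\Big),\quad Q(d)=\frac{k+\ell(d)\log\{p/\ell(d)\}}d,\quad d_0=\eta+\eta\sqrt{\frac k{\log p}}+32A\nu.$$

The algorithm starts from a pilot of nominal accuracy $d\le3$. For Theorem 3.2, take any pilot and $d=3$.

**Step 1.** Put $n'=\lfloor n/(4A)\rfloor$ and $d_t=2^td_0$. Let $t_1\ge0$ be the least integer with $d_{t_1}\ge d$, and let $\Gamma=\sum_{t=1}^{t_1}Q(d_t)^{1/2}$.

**Step 2.** For $t=t_1,\dots,1$, apply the update at level $d_t$ to $m_t=\lfloor n'Q(d_t)^{1/2}/\Gamma\rfloor$ fresh retained observations.

**Step 3.** Compute $\hat\gamma$ from $n'$ further retained observations and return $\hat S=\{j:|\hat\gamma_j|>a_0\eta/2\}$.

If a batch is empty or the data run out, return the empty set. Apart from one-dimensional integrals and minimizations, the cost is $O(np)$.

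The update is a sample-split variant of binary iterative hard thresholding (Jacques et al., 2013; Matsumoto and Mazumdar, 2025). In Gaussian linear models, Ndaoud (2019) used the minimum signal to sharpen estimation, and Ndaoud and Tsybakov (2020) thresholded a corrected pilot.

### 4.2 Examples

**Example 1.** Tian et al. take the identity link, normal or logistic errors, and $k=3\lfloor p/7\rfloor$ coefficients divided equally among the values 0.8, 1 and 1.5. This vector lies in $\mathcal B$ with $b=0.8$ and $R=1.6\sqrt k$. Their inspection time has fixed spread and location $O(\sqrt p)$, so (C1)–(C3) hold. Here
$$N_1\asymp p,\qquad N_2\asymp p\sqrt{\log p},\qquad N_3\asymp\sqrt p\,\log p.$$
Over this class, therefore, $\pi_n\to1$ if $p\sqrt{\log p}/n\to0$, and $\pi_n\to0$ if $p\sqrt{\log p}/n\to\infty$. For selection in this design, $p\sqrt{\log p}$ is the exact order that can replace $p^3$. With uncensored responses and normal errors, thresholded least squares already succeeds at $n=2p$.

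**Example 2.** Their second design has $g=\exp$ and coefficients half as large. The lower bound $p\sqrt{\log p}$ holds for every inspection law. Suppose that $Z=\mu+Z_0$ with $\log\mu\asymp\sqrt p$, and that $Z_0$ and $\varepsilon$ have fixed laws with finite variance. This covers inspection near the upper quartile of $Y$. By Chebyshev's inequality, (C1) and (C2) hold with bounded $A$ and $\sigma$, so the lower bound is again attained.

## 5 Discussion

The term $N_2$ has a simple heuristic reading. Even on a known support, the direction of $\beta$ can be estimated only to accuracy $d\asymp k/n$. This leaves a standard error $\sqrt{d/n}\asymp\sqrt k/n$ in each coordinate, which must be below $b/(R\sqrt{\log p})$. The proof turns this into a bound for all procedures.

Our results concern the selection part of the oracle property. They do not address asymptotic normality, or whether SCAD attains the bounds. The proofs use Gaussian covariates, as in the simulations of Tian et al., whereas their theorems assume bounded covariates. The sharp constant when $N_2$ dominates remains open.

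## A Appendix

Write $\mathbb H$ for Shannon entropy and $\mathrm{MI}$ for mutual information. We use Fano's inequality in the following form. If a message that is uniform on $q$ values is guessed correctly with probability $\pi$, then $\pi\log q\le\mathrm{MI}+\log2$.

Two lemmas prepare the proof of Theorem 3.1.

**Lemma A.1** Let $\theta$ be a random vector with $\|\theta\|=s$, let $\xi_i$ be standard normal vectors, and let $U_i$ take values in $[-\infty,\infty]$, all independent. Suppose that on $\mathbb R$ each $U_i$ has a density bounded by $1/R$. If $\delta_i=I(\theta^\top\xi_i\le U_i)$, then
$$\mathrm{MI}\{\theta;(U_i,\xi_i,\delta_i)_{i\le n}\}\le\kappa ns/R.$$

*Proof.* Since $(U,\xi)$ is independent of $\theta$, the information is at most
$$\mathbb H(\delta\mid U,\xi)\le\sum_i\mathbb H(\delta_i\mid U_i)=\sum_iE\,H\{\Phi(U_i/s)\}\le\kappa ns/R.\qquad\square$$

Next, fix a Markov kernel that turns an input $W\in\mathbb R^n$ into an output $O$. Assume that, for $W\sim N(0,I_n)$, the law of $W$ given $O$ has a density $\psi_O$ with respect to $N(0,I_n)$.

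A *codebook* of size $q$ is a centred, jointly Gaussian family $W_1,\dots,W_q$ with $\operatorname{cov}(W_j,W_l)=\rho_{jl}I_n$ and $\rho_{jj}=1$. An independent uniform message $J$ is drawn, and the kernel is applied to $W_J$. A decoder sees $O$ and the codebook, and guesses $J$.

**Lemma A.2 (Comparison of codebooks).** Suppose that some codebook of size $q_1$ can be decoded with success probability $\pi$. Then, for every $t>0$, each codebook of size $q_2$ with $|\rho_{jl}|\le1/2$ for $j\ne l$ can be decoded with success probability at least
$$\pi-t/q_1-q_2t^{-1/3}.$$

*Proof.* For either codebook, let $\Pr^\circ$ be the law under which $O$, $J$ and the codebook are independent with their given marginals. The true law has density $\psi_O(W_J)$ with respect to $\Pr^\circ$. The number $P_t=\Pr\{\psi_O(W_J)>t\}$ is the same for both codebooks.

For the first codebook, the argument of Verdú and Han (1994) gives
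$$\pi\le P_t+t\Pr\nolimits^\circ(\hat J=J)=P_t+t/q_1.$$

For the second, decode by maximizing $\psi_O(W_j)$. We use Nelson's (1973) hypercontractive inequality in its two-function form. If $W,W'$ are jointly Gaussian standard normal vectors with cross-covariance $\rho I_n$ and $|\rho|\le1/2$, then
$$E\{\chi_1(W)\chi_2(W')\}\le\|\chi_1\|_{3/2}\|\chi_2\|_{3/2},$$
with norms taken under $N(0,I_n)$. For each $O$ we have $\|\psi_O^{2/3}\|_{3/2}=1$. Hence, for $l\ne j$,
$$\begin{aligned}\Pr\{\psi_O(W_l)\ge\psi_O(W_j)>t\mid J=j\}&=E^\circ\big[\psi_O(W_j)I\{\psi_O(W_l)\ge\psi_O(W_j)>t\}\big]\\&\le t^{-1/3}E^\circ\{\psi_O(W_j)^{2/3}\psi_O(W_l)^{2/3}\}\le t^{-1/3}.\end{aligned}$$
By the union bound, the success probability is at least $P_t-q_2t^{-1/3}$. $\square$

**Proof of Theorem 3.1.** We may assume that $p$ exceeds a large absolute constant. Each bound follows by placing a prior on $\mathcal B$. For part (1), disclose the errors, so that the $T_i$ are known.

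*The term $N_1$.* Let $\beta_1=R/2$, and give the value $b$ to a uniformly chosen set of $k-1$ other coordinates. Put $U_i=T_i-RX_{i1}/2$. The posterior depends only on the $U_i$, the $\delta_i$ and the other covariates, so Lemma A.1 applies with $s=b\sqrt{k-1}$. Also
$$\log\binom{p-1}{k-1}\ge\max\{kL/2,\ \log(p-1)\}.$$
Fano's inequality gives $\pi_n\le Cn/N_1+C/\log p$.

*The term $N_2$.* Put $m=\lceil\log p\rceil$ and $q=\lfloor p^{1/16}\rfloor$. Two independent uniform points of $\{\pm m^{-1/2}\}^m$ have inner product exceeding $1/2$ in size with probability at most $2e^{-m/8}$. Since $q(q-1)e^{-m/8}<1$, there is a set $\mathcal C$ of $q$ such points whose pairwise inner products lie in $[-1/2,1/2]$.

Let $G=\lceil(k-1)/(2m)\rceil$, so that $2m(G-1)\le k-2$ and $G\ge k/(4m)$. Let $c_1,\dots,c_G$ be independent and uniform on $\mathcal C$. Define $\beta$ as follows.

- Its first coordinate is $R/2$.
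- The next $2m(G-1)$ coordinates form $G-1$ blocks. Block $l$ equals $\tfrac32b\mathbf 1+b(c_l,-c_l)/\sqrt2$.
- Of the remaining coordinates, which number more than $p/2$, a uniformly chosen one, $J$, equals $b$. The others vanish.

The block entries lie in $[b,1.7b]$, and $\|\beta\|^2\le R^2/4+2.89kb^2\le R^2$. Thus $\beta\in\mathcal B$.

Let $\beta^\circ$ be the deterministic part of $\beta$, consisting of the entries $R/2$ and $\tfrac32b$, and put $U_i=T_i-\beta^{\circ\top}X_i$. Let $\xi_{il}\in\mathbb R^m$ be the difference of the two halves of block $l$ of $X_i$, divided by $\sqrt2$. By orthogonality, $U_i$, the $\xi_{il}$ and the remaining covariates are independent. The density of $U_i$ on $\mathbb R$ is at most $1/R$, and
$$\delta_i=I\Big(b\sum_{l<G}c_l^\top\xi_{il}+bW^{(i)}\le U_i\Big),\qquad W^{(i)}=X_{iJ}.\tag{A.1}$$

Regard (A.1) as a kernel from $W=(W^{(i)})_{i\le n}$ to $O=(U_i,(\xi_{il})_{l<G},\delta_i)_{i\le n}$. The required density exists and equals
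$$\psi_O(x)=\frac{\Pr(\delta\mid U,\xi,W=x)}{\Pr(\delta\mid U,\xi)}.$$
The remaining columns of the design matrix form a codebook. The posterior of $J$ depends only on this codebook and $O$. Since $S(\beta)$ determines $J$, the codebook can be decoded with probability at least $\pi_n$.

Now take new independent vectors $\xi_{iG}\sim N(0,I_m)$. Feed the same kernel with the codebook $\{(c^\top\xi_{iG})_{i\le n}:c\in\mathcal C\}$ and the message $c_G$. This gives the auxiliary experiment
$$\delta_i=I\Big(b\sum_{l\le G}c_l^\top\xi_{il}\le U_i\Big).\tag{A.2}$$
By Lemma A.2 with $t=\sqrt p$, the message $c_G$ can be recovered with probability at least $\pi'=\pi_n-3p^{-1/10}$. Experiment (A.2) is symmetric in its blocks, so the same holds for every $c_l$.

Fano's inequality, the independence of the $c_l$, and Lemma A.1 with $s=b\sqrt G$ now give
$$G(\pi'\log q-\log2)\le\sum_{l\le G}\mathrm{MI}(c_l;\text{data})\le\mathrm{MI}(c_1,\dots,c_G;\text{data})\le\kappa nb\sqrt G/R.$$
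Since $\sqrt G\log q\ge c\sqrt{k\log p}$, we obtain $\pi_n\le Cn/N_2+C/\log p$. This proves (1).

*Part (2).* Do not disclose the errors. Let $\beta_1=R/2$ and $\beta_J=b$, with $J$ uniform on $\{2,\dots,p\}$ and all other coordinates zero. With $U_i=Z_i-RX_{i1}/2$,
$$\mathrm{MI}(J;\text{data})\le n\{\mathbb H(\delta_1\mid U_1)-\mathbb H(\delta_1\mid U_1,X_{1J})\}.$$
Given $U_1=y$, the difference in braces is $\operatorname{Ent}(\chi)+\operatorname{Ent}(1-\chi)$. Here $\chi(x)=F(y-bx)$, and $\operatorname{Ent}(\chi)=E(\chi\log\chi)-E\chi\log E\chi$ under $N(0,1)$.

The logarithmic Sobolev inequality of Gross (1975) states that $\operatorname{Ent}(\chi)\le\frac12E(\chi'^2/\chi)$. It bounds the difference by
$$\frac{b^2}2\int\frac{f^2}{F(1-F)}(y-bx)\,\phi(x)\,dx.$$
The density of $U_1$ is at most $1/R$, so the information is at most $nb^2\mathcal J/(2R)$. Fano's inequality completes the proof. $\square$

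For the next three lemmas, assume (C1) and (C2). Constants depend only on $A$, and $S=S(\beta)$.

**Lemma A.3** Let a fixed pilot have accuracy $d>0$, with $d\ge\nu$. Then, for every unit vector $v$,
$$E'\{e^{|v^\top X|}I(\tilde\delta\ne\delta)\}\le Cd.\tag{A.3}$$
Consequently, the errors $e_j=\hat\gamma_j-\gamma_j$ in (4.1), for $0\le j\le p$, satisfy
$$Ee_j^2\le Cd/m,\qquad\Pr(|e_j|\ge x)\le2\exp\{-cmx^2/(d+x)\}.\tag{A.4}$$

*Proof.* For (A.3) we may assume $d\le1$. Condition on $y=\tilde wV$ and $y'=wT$. If $\tilde\delta\ne\delta$, then either $u^\top X$ lies between $y$ and $y'$, or $y$ lies between $u^\top X$ and $\tilde u^\top X$.

Since $E(e^{|v^\top X|}\mid u^\top X=x)\le Ce^{|x|}$, the first event contributes at most $C\min(|y-y'|,1)$. Its mean is at most $Cd$, because
$$E'\min(w|T-V|,1)\le2A\nu,\qquad\phi(2A)|\tilde w-w|E'|V|\le|\Psi(\tilde w)-\Psi(w)|.\tag{A.5}$$

For the second event, put $u_\pm=(u\pm\tilde u)/2$. These vectors are orthogonal, with $\|u_+\|\ge1/2$ and $\|u_-\|\le d/2$. The event implies $|u_+^\top X-y|\le|u_-^\top X|$.

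Condition on the component $X^\perp$ of $X$ orthogonal to $u_+$. The remaining standard normal coordinate must then lie in an interval of length at most $4|u_-^\top X|$. As $e^{|x|}\phi(x)$ is bounded, the contribution is at most $CE(|u_-^\top X|e^{|v^\top X^\perp|})\le Cd$. This proves (A.3).

It follows that each coordinate of a summand in (4.1) has $r$th absolute moment at most $r!\,Cd$. Bernstein's inequality gives (A.4). $\square$

**Lemma A.4** Let a pilot have accuracy $d\ge\max(\eta,32A\nu)$. The update at level $d$, based on $m$ observations, has accuracy $d/2$ with probability at least $1-CQ(d)/m$.

*Proof.* Let $\check\gamma$ be the thresholded vector, and put
$$\Lambda=e_0^2+4\sum_{j\in S}e_j^2+\sum_{j\notin S,\,j\ge1}e_j^2I(|e_j|>\tau).$$
Consider a coordinate $j\in S$ that is set to zero. If $|\gamma_j|\ge2\tau$, then $\gamma_j^2\le4e_j^2$. Otherwise $a_0\eta\le|\gamma_j|<2\tau$, which forces $2\tau=a_0d/(16\sqrt k)$. Therefore
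$$\|\check\gamma-\gamma\|\le a_0d/16+\sqrt\Lambda.$$
The new direction is within $2\|\check\gamma-\gamma\|/a$ of $u$. By (A.5), the new scale satisfies
$$|\Psi(\tilde w)-\Psi(w)|\le2|\hat\gamma_0-\Psi(w)|\le2|e_0|+4A\nu.\tag{A.6}$$
So the new pilot has accuracy $d/4+C\sqrt\Lambda$. By Markov's inequality, it fails to have accuracy $d/2$ with probability at most $CE\Lambda/d^2$.

Put $K=m/Q(d)$, which we may assume to be large, and $\ell=\ell(d)$. We have $\tau\le d$ and $d^2/\tau^2\asymp\ell$, so $m\tau^2/d\ge cK\log(p/\ell)\ge1$. For $x\ge\tau$, the tail in (A.4) is at most $2e^{-cm\tau x/d}$. Integration gives
$$E\{e_j^2I(|e_j|>\tau)\}\le C\tau^2e^{-cm\tau^2/d}.$$
Since $p/\ell\ge2$, we conclude that
$$E\Lambda/d^2\le Ck/(md)+C(p/\ell)^{1-cK}\le C/K.\qquad\square$$

**Lemma A.5** Start the algorithm from a fixed pilot of accuracy $d\le3$, and put $x=d/(\eta\sqrt k)$. Its error probability is at most
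$$\frac Cn\Big[N_1\big\{\min(1,\sqrt x)+k^{-1/2}\big\}+N_2+N_3\Big].$$

*Proof.* We may assume that the bound is below 1, with $C$ large. By Chebyshev's inequality, fewer than $2n'$ observations are retained with probability at most $4A/n$.

Put $x_t=d_t/(\eta\sqrt k)$. Then $Q(d_t)-k/d_t$ equals $N_1/x_t$ if $x_t\ge1$, and equals $N_1x_t\{1+2\log(1/x_t)/L\}$ otherwise. In both cases it is at most $CN_1\min(x_t^{-1},x_t^{1/2})$. Moreover $k/d_0\le N_2$, and $x_t\le2x$ for $1\le t\le t_1$. Summing geometric series gives
$$\Gamma^2\le C\{N_2+N_1\min(1,\sqrt x)\}.$$
Since $Q(d_t)\ge1/3$ and $n'/\Gamma^2$ is large, rounding changes each $m_t$ by a factor of at most 2. By Lemma A.4, Step 2 reaches accuracy $d_0$ except with probability
$$C\sum_tQ(d_t)/m_t\le C\Gamma^2/n.$$

Given that accuracy, (A.4) shows that Step 3 errs with probability at most
$$\min\{1,\ 2p\exp(-cn\eta^2/d_0)\}\le\frac{Cd_0\log p}{n\eta^2}.$$
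Finally, $d_0\log p/\eta^2=(\log p)/\eta+N_2+32AN_3$, and $(\log p)/\eta=(L+\log k)/\eta\le N_1/\sqrt k+N_2$. $\square$

**Proof of Theorem 3.2.** Apply Lemma A.5 with $d=3$. $\square$

**Proof of Theorem 3.3.** Put $s=b\sqrt k$. The assumptions give $L\to\infty$, $\sigma=o(s)$ and $s=o(R)$. By definition, $n^*\kappa\omega s=kL$.

We first record a density approximation. Let $r=\|\beta\|$, let $M\subset S$ satisfy $0<s':=\|\beta_M\|=O(s)$, and put $U=T-\beta_{M^c}^\top X_{M^c}$. Let $\mathcal E$ be an event determined by $Z$, and let $\rho^2=r^2-s'^2$. On $\mathcal E$, the subdensity of $U$ at $y\in\mathbb R$ is
$$E[\phi\{(T-y)/\rho\}/\rho;\mathcal E]=E[\phi(V/r)/r;\mathcal E]+O\{(\sigma+|y|+s')/R^2\}.$$
It is also bounded by $C/R$. For any fixed integrable $\chi$, with $\chi(\pm\infty)=0$, dominated convergence therefore gives, uniformly in $\beta$ and $M$,
$$E[\chi(U/s');\mathcal E]=s'\Big\{E[\phi(V/r)/r;\mathcal E]\int\chi+o(1/R)\Big\}.\tag{A.7}$$

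Given all $(Z_i,\varepsilon_i,X_{i,M^c})$, the $\delta_i$ are independent Bernoulli variables with means $\Phi(U_i/s')$. Let $\lambda_i$ be minus the logarithm of the conditional probability of the observed $\delta_i$. Then $E(\lambda_i\mid U_i)=H\{\Phi(U_i/s')\}$.

*Part (1).* Let $r$ attain the minimum that defines $\omega$. Take $\beta_1^2=r^2-(k-1)b^2$, and give the value $b$ to a uniformly chosen set $M$ of $k-1$ other coordinates. Then $U_i=T_i-\beta_1X_{i1}$ does not depend on $M$.

By (A.7), $\sum_i\lambda_i$ has mean at most $\{1-\Delta+o(1)\}kL$ and variance $O(kL)$. So, with probability tending to one, $(\delta_i)$ belongs to the set of strings whose conditional probability given $(U_i)$ is at least $e^{-(1-\Delta/2)kL}$. This set has at most $e^{(1-\Delta/2)kL}$ elements.

Condition on all covariates, inspection times, errors and any randomization, which are independent of $M$. The selector returns one support for each string. Hence
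$$\pi_n\le o(1)+e^{(1-\Delta/2)kL}\Big/\binom{p-1}{k-1}\le o(1)+e^{L-\Delta kL/2}\to0.$$

*Part (2).* Condition (C1) persists when $A$ increases. We may thus enlarge $A$ until
$$E[\phi(V/r)/r;\ |V|\le AR]\ge(1-\Delta/20)\omega\quad\text{for all }r\in[R/2,R].$$
Choose $B$ with $\int_{-B}^BH(\Phi)\ge(1-\Delta/20)\kappa$. Split the data into a main batch of size $\lfloor(1+\Delta/2)n^*\rfloor$ and three small batches of size $\lfloor\Delta n^*/6\rfloor$. Fix $\alpha>0$. We choose constants $K$ large, $x_0$ small and $\zeta$ small, in that order.

*(a) A rough pilot.* On the first small batch, run Steps 1 and 2 with $d_0$ replaced by $K\eta\sqrt k$. Now $\Gamma^2\le CN_1/K$. For large $K$, Lemma A.4 yields a pilot $(\tilde u,\tilde w)$ of accuracy $K\eta\sqrt k$ with probability at least $1-\alpha-o(1)$. Condition on such a pilot.

*(b) Screening.* For each set $D$ with $|D|\le k$, consider the pilots $(v,w')$ with $v$ supported in $D$ and
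$$\|v-\tilde u\|\le K\eta\sqrt k,\qquad|\Psi(w')-\Psi(\tilde w)|\le K\eta\sqrt k.$$
Take a net of these with mesh $\zeta\eta\sqrt k$ in each of the two distances. It can be chosen with at most $(3K/\zeta)^{k+1}=e^{o(kL)}$ points.

Call $D$ *acceptable* if some point of its net misclassifies at most $\sqrt\zeta\,kL$ retained observations in the main batch. Let $\hat D$ be an acceptable set of least size. By (A.3), some net point for $S$ makes at most $C\zeta kL$ errors on average. So $S$ is acceptable with probability at least $1-C\sqrt\zeta\ge1-\alpha$, and in that case $|\hat D|\le|S|$.

We claim that, with probability tending to one, no acceptable $D$ with $|D|\le|S|$ has $\|\beta_{S\setminus D}\|\ge x_0s$.

Fix $M\subset S$ with $\|\beta_M\|=xs$ and $x\ge x_0$, and consider the sets $D$ with $S\setminus D=M$ and $|D|\le|S|$. Every net point has $\|v-u\|\le2K\eta\sqrt k$, so their nets are empty unless $x\le2K$. Also
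$$|D\setminus S|\le|M|\le\min(k,x^2k)\le xk.$$
The number of such sets is at most $(ep/|M|)^{|M|}\le e^{xkL+k}$. Together their nets give at most $e^{xkL+o(kL)}$ strings of predictions. None of these strings depends on the covariates in $M$.

Let $\mathcal I$ be the set of retained indices in the main batch with $|U_i|\le Bxs$. By (A.7), eventually
$$E\sum_{i\in\mathcal I}\lambda_i\ge(1+\Delta/3)xkL,\qquad E|\mathcal I|=O(kL).$$
Both quantities are sums of independent, bounded, nonnegative variables. By Chernoff's bounds, except with probability $2e^{-ckL}$,
$$\sum_{i\in\mathcal I}\lambda_i\ge(1+\Delta/4)xkL,\qquad|\mathcal I|\le C_1kL,\tag{A.8}$$
where $c$ and $C_1$ do not depend on $\zeta$ or $M$.

Now condition on all $(Z_i,\varepsilon_i,X_{i,M^c})$, which fixes $\mathcal I$ and the predictions. If $|\mathcal I|\le C_1kL$, the number of strings on $\mathcal I$ within Hamming distance $\sqrt\zeta\,kL$ of a given one is at most
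$$(eC_1/\sqrt\zeta)^{\sqrt\zeta kL}\le e^{\Delta x_0kL/8}$$
for small $\zeta$. Each string that satisfies (A.8) has conditional probability at most $e^{-(1+\Delta/4)xkL}$. Hence one of these sets $D$ is acceptable with probability at most
$$2e^{-ckL}+\exp[-\{\Delta x_0/8-o(1)\}kL].$$
There are at most $2^k$ sets $M$, and $L\to\infty$, so the claim follows. Thus, except with probability $\alpha+o(1)$, we have $\|u_{S\setminus\hat D}\|\le2x_0\eta\sqrt k$.

*(c) Refitting.* Compute (4.1) on the second small batch, using the pilot from (a). Set the coordinates of $\hat\gamma$ outside $\hat D$ to zero, normalize, and update the scale as before. The batch retains at least $cn^*$ observations with probability tending to one. By (A.4),
$$e_0^2+\sum_{j\in\hat D}e_j^2=O_P(k\eta\sqrt k/n^*)=O_P(\eta^2k/L).$$
By (A.6), the new pilot has accuracy $2\|u_{S\setminus\hat D}\|+4A\nu+o_P(\eta\sqrt k)$. This is at most $5x_0\eta\sqrt k$ with probability tending to one.

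*(d) Exact selection.* Run the algorithm from this pilot on the third small batch. By Lemma A.5, it errs with probability at most $C\sqrt{x_0}/\Delta+o(1)$. For small $x_0$, this is at most $\alpha+o(1)$.

All bounds are uniform over $\mathcal B$, so $\liminf\pi_n\ge1-3\alpha$. Since $\alpha$ is arbitrary, the proof is complete. $\square$
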